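# On the Value of Optimal Data Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal data partition splits a distribution into $K$ subpopulations so as to maximize the interaction information $I(X;Y|S)-I(X;Y)$. It has been proposed as a way to uncover hidden imbalanced subpopulations. We ask how large this maximum is, and how much of it requires the subpopulations to differ in size, input distribution or class distribution. For every finite joint distribution and every $K$, we show that the maximum over soft partitions equals

$$M_K=\mathbb E\min\{\log K,\ -\log p(Y|X),\ -\log p(X|Y)\}$$

up to universal additive constants. It never exceeds $M_K$ by more than $\log 2+\frac1{2e}$, and this constant is optimal. A gain of at least $M_K-\log 3$ is always reached by $K$ subpopulations with equal sizes and identical input and class distributions. When $K$ is unrestricted, the maximum lies between $M_\infty$ and $M_\infty$ plus one bit, and both ends are sharp. We also show that hard assignments lose $\log\log K+O(1)$ in the worst case, and that some additive error is unavoidable for any efficient formula unless P = NP.

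## 1 Introduction

Methods for subpopulation imbalance must often work without subpopulation labels. Hong et al. (2024) address this with Scatter and HarmonizE (SHE). Its first step looks for an *optimal data partition*: an assignment $S$ of labeled examples to $K$ parts that maximizes $I(X;Y|S)-I(X;Y)$. Its second step gives the parts equal weight. They show that the maximum is nonnegative and that, for a fixed partition, their empirical risk estimates the criterion up to a constant.

This leaves the size of the maximum undetermined, along with its source. The second step changes nothing unless the parts have unequal sizes. It is therefore natural to ask:

> *How much can an optimal partition gain, and how much of that gain survives if all parts must have the same size, the same input distribution and the same class distribution?*

There are two difficulties. First, the criterion is neither convex nor concave in the assignment probabilities. Second, the standard bound $\min\{\log K,H(Y|X),H(X|Y)\}$ can be arbitrarily large when the true gain is zero. We show that taking this minimum *inside* the expectation repairs the bound, and that almost all of the gain survives. We summarize the contributions as follows.

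- We determine the optimal gain up to a universal constant, for all distributions and all $K$ (Thm. 3.2). The upper constant is sharp (Prop. 4.1).
- We show that requiring equal sizes and identical marginals costs less than 2 nats, and that such a partition can be found in polynomial time (Cor. 3.3, Sec. 3.4).
- For unrestricted $K$, we locate the maximal interaction information and the symmetric private interaction information of Li & El Gamal (2018) in adjacent one-bit intervals. All four endpoints are sharp (Thm. 3.4).
- We determine the worst-case gap between hard and soft partitions up to a constant (Thm. 3.5). We also prove hardness of approximation at $K=2$ (Thm. 4.3).

## 2 Related Work

Tab. 1 compares our bounds with the closest earlier ones. Logarithms are natural throughout.

Table 1: Bounds on the optimal gain. "Private" means that $S$ is independent of $X$ and independent of $Y$.

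| Source | Setting | Lower bound | Upper bound |
|---|---|---|---|
| Hong et al. (2024) | $K$ parts | $0$ | – |
| Liu et al. (2023) | any number of parts | $0$ | $H(Y\mid X)$ |
| Li & El Gamal (2018) | any number, private or not | $M_\infty-\log2$, if $X\perp Y$ | $\min\{H(X\mid Y),H(Y\mid X)\}$ |
| Rassouli et al. (2020) | any number, private | $H(X,Y)-\log(\lvert\mathcal X\rvert+\lvert\mathcal Y\rvert-1)$ | $\min\{H(X\mid Y),H(Y\mid X)\}$ |
| **Thm. 3.2** | $K$ parts | $M_K-\log(3-2/K)$ | $M_K+\log2+\frac1{2e}$ |
| **Thm. 3.4** | any number | $M_\infty$ | $M_\infty+\log2$ |
| **Thm. 3.4** | any number, private | $M_\infty-\log2$ | $M_\infty$ |

**Partitions that aid prediction.** Liu et al. (2023) study the same criterion under the name *interaction heterogeneity*, together with a version for restricted predictors. Hong et al. (2024) combine it with rebalancing. Their definition uses a deterministic map, while their algorithm optimizes a stochastic matrix. We treat both.

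**Maximal interaction information.** The closest work is Li & El Gamal (2018). They define the maximum over unrestricted auxiliary variables, $G_{\rm NNI}$, and its private version, $G_{\rm PPI}$. They characterize when these vanish, and they prove the lower bound in Tab. 1 for independent $X,Y$. We extend that bound to all joint distributions with the same constant, supply matching upper bounds, and handle a prescribed number of parts.

They also observe that $G_{\rm NNI}$ is attained by parts within which $X$ and $Y$ determine each other. The exact formula (4) below can be viewed as their observation combined with graph-entropy duality (Csiszár et al., 1990). We prove it directly and use it as a tool. Matveev & Romashchenko (2026) study the set of all triples $(H(X|S),H(Y|S),I(X;Y|S))$. They focus on its lower boundary, whereas we study its highest point.

**Techniques.** Rassouli et al. (2020) bound private disclosure by counting the nonzero coordinates of a vertex of a polytope. We replace the count by a weighted count, charging each coordinate to its own constraint as in the rounding of Lenstra et al. (1990). This removes the dependence on alphabet sizes. Our matching construction uses the Birkhoff–von Neumann theorem, which Cavounidis et al. (2025) use in a similar way to characterize perfect secrecy with a correlated key.

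## 3 Method

### 3.1 Problem Formulation

Let $(X,Y)\sim p$ take values in finite sets $\mathcal X,\mathcal Y$, with positive marginals and support $\Omega$. Continuous inputs are covered in Prop. 3.6. We regard the pairs $\omega=(x,y)\in\Omega$ as the edges of a bipartite graph.

A *partition with $K$ parts* is a random variable $S\in\{1,\dots,K\}$ specified by a stochastic matrix $V(s|x,y)$. Empty parts are allowed. Its *gain* is $\Gamma(S)=I(X;Y|S)-I(X;Y)$. By the chain rule,

$$\Gamma(S)=I(S;Y|X)-I(S;Y)=H(S|X)+H(S|Y)-H(S)-H(S|X,Y).\tag{1}$$

**Definition 3.1 (Hard and neutral partitions).** A partition is *hard* if $S$ is a function of $(X,Y)$. It is *neutral* if $S$ is uniform on $\{1,\dots,K\}$, independent of $X$, and independent of $Y$. We write $G_K$, $G_K^{\rm hard}$ and $G_K^{\rm neu}$ for the supremum of the gain over all, hard and neutral partitions with $K$ parts. The subscript $\infty$ denotes the supremum over finite $K$.

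For $1\le K\le\infty$, define

$$c_K(x,y)=\min\{p(x),\,p(y),\,Kp(x,y)\},\qquad M_K=\mathbb E\log\frac{c_K(X,Y)}{p(X,Y)}.\tag{2}$$

This is the quantity in the abstract.

### 3.2 Motivation

Let $X,Y$ be independent and uniform on $\mathbb Z_n$. The partition $S=X+Y$ is neutral and gains $\log n$, the largest possible amount. Its parts differ only in how inputs are paired with labels.

Now let $(X,Y)$ be uniform on the $2n$ pairs $(0,i)$ and $(i,0)$ with $1\le i\le n$. Both conditional entropies equal $\frac12\log n$. Yet $I(X;Y|S)\le\log2=I(X;Y)$ for every $S$, so nothing can be gained. The reason is that in each example one coordinate already determines the other.

Thus uncertainty about the input helps only when it occurs on the same example as uncertainty about the label. The formula $M_K$ records this: it gives $\log n$ in the first case when $K\ge n$, and $0$ in the second.

### 3.3 The Value of an Optimal Partition

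**A fixed number of parts.** Our main theorem shows that $M_K$ is accurate for every distribution.

**Theorem 3.2.** *For every $p$ and every finite $K$,*

$$M_K-\log\Big(3-\frac2K\Big)\le G_K^{\rm neu}\le M_K,\qquad G_K^{\rm neu}\le G_K\le M_K+\log2+\frac1{2e}.\tag{3}$$

*If every nonempty part of $S$ has probability at least $2/(eK)$, then $\Gamma(S)\le M_K+\log2$.*

The proof is in Appx. B.1. The harmonizing step of SHE targets the balanced distribution $p_{bal}=\frac1K\sum_sp(\cdot,\cdot|s)$, which equals $p$ when the parts have equal sizes. Since $\log6+\frac1{2e}<2$, we obtain the following.

**Corollary 3.3.** *For every $p$ and finite $K$, some neutral partition has gain greater than $G_K-2$. For this partition, $p_{bal}=p$.*

However large the optimal gain is, less than 2 nats of it depends on imbalance, covariate shift or label shift between the parts.

**An unrestricted number of parts.** Here the bounds tighten. We have $G_\infty=G_{\rm NNI}$ by definition, and Appx. B.2 shows that $G_\infty^{\rm neu}=G_{\rm PPI}$.

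**Theorem 3.4.** *For every $p$,*

$$M_\infty-\log2\ \le\ G^{\rm neu}_\infty\ \le\ M_\infty\ \le\ G_\infty\ \le\ M_\infty+\log2 .$$

*Moreover, with $r$ ranging over probability vectors on the disjoint union $\mathcal X\sqcup\mathcal Y$,*

$$G_\infty=\min_r\ \mathbb E\log\frac1{r(X)+r(Y)}-I(X;Y).\tag{4}$$

**Hard partitions.** Soft assignments can be worth more than any constant.

**Theorem 3.5.** *For every $p$ and finite $K$,*

$$G_K^{\rm hard}\ge M_K-\log(1+M_K)-3.2.$$

*Hence $G_K-G_K^{\rm hard}\le\log(1+\log K)+4.1$. Conversely, for every finite $K\ge2$ there is a distribution with*

$$G_K-G_\infty^{\rm hard}\ge\log\lfloor\log_2K\rfloor-3.$$

The worst-case gap is therefore $\log\log K+O(1)$, and allowing the hard partition more parts does not close it. The proof is in Appx. B.3.

### 3.4 Realization

**Computing a neutral partition.** Consider the polytope $\mathcal P_K$ of nonnegative arrays $(q_1,\dots,q_K)$ on $\Omega$ satisfying

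$$\sum_{s=1}^Kq_s(\omega)=Kp(\omega),\qquad \sum_yq_s(x,y)=p(x),\quad\sum_xq_s(x,y)=p(y)\quad(s<K).\tag{5}$$

The marginal constraints for $s=K$ follow from the others. The points of $\mathcal P_K$ are exactly the neutral partitions, through $V(s|\omega)=q_s(\omega)/(Kp(\omega))$.

Our proof shows that *every* vertex of $\mathcal P_K$ satisfies the lower bound in (3). For rational $p$, linear programming finds a vertex in time polynomial in $K$ and the description of $p$. No entropy has to be optimized.

**Continuous inputs.** The bounds do not depend on alphabet sizes, so they pass to limits (Appx. B.4).

**Proposition 3.6.** *Let $X\in\mathbb R^d$, and let $\mathcal Y$ and $K$ be finite. In $M_K$, interpret $p(x|y)$ as the atom mass $\Pr(X=x|Y=y)$, with $-\log0=\infty$. Then*

$$M_K-\log(3-2/K)\le G_K\le M_K+\log2+\tfrac1{2e}.$$

*The lower bound remains valid for the supremum over equal-sized partitions independent of $Y$.*

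## 4 Analysis

**Sharpness of the constants.** The first example of Sec. 3.2 gives equality in the two middle inequalities of Thm. 3.4. The outer inequalities are sharp on deep trees (Appx. B.5).

**Proposition 4.1.** *Taking suprema over finite distributions $p$:*

1. *$\sup_p(M_K-G_K^{\rm neu})\ge\log2$ for $2\le K\le\infty$, with equality for $K=2$ and $K=\infty$.*
2. *$\sup_p(G_\infty-M_\infty)=\log2$ and $\sup_p(G_\infty-G_\infty^{\rm neu})=2\log2$.*
3. *$\sup_p(G_K-M_K)\to\log2+\frac1{2e}$ as $K\to\infty$.*

*The values in 2 are approached by hard partitions with equal parts, and the value in 3 by hard partitions.*

In view of the last sentence of Thm. 3.2, allowing unequal parts raises the optimal upper constant by exactly $\frac1{2e}$.

**Independent copies.** The entropy bound in Tab. 1 is loose even for product distributions (Appx. B.6).

**Corollary 4.2.** *Suppose $H(X)=H(Y)$, and let $\sigma^2$ be the variance of $\log(p(X)/p(Y))$. For $n$ independent copies of $(X,Y)$, both $G_\infty$ and $G_\infty^{\rm neu}$ equal*

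$$nH(Y|X)-\sigma\sqrt{n/(2\pi)}+O(1).$$

**Necessity of an additive error.** The unrestricted problem is the convex program (4). Fixing $K$ changes its complexity (Appx. B.7).

**Theorem 4.3.** *There is an absolute constant $\varepsilon>0$ such that, given a rational $p$, it is NP-hard to distinguish $G_2=\log2$ from $G_2\le\log2-\varepsilon$. In the first case the optimum can be required to be both hard and neutral.*

## 5 Conclusion

Up to a universal constant, the value of an optimal soft partition is the average over examples of the smallest of three terms: the budget $\log K$, the surprise of the label, and the surprise of the input. Subpopulations with identical sizes and marginals attain this value up to a constant. A large interaction information therefore does not by itself indicate that there is an imbalance to correct.

# Appendix

## A Supplementary Facts

Besides standard properties of entropy, we use three published results.

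**Fact A.1 (Substochastic Birkhoff–von Neumann theorem; Mirsky, 1959).** A nonnegative matrix with all row and column sums at most 1 is a convex combination of indicator matrices of matchings, possibly including the empty matching.

**Fact A.2 (Mean central limit theorem; Goldstein, 2010).** Let $\xi_i$ be i.i.d. with mean zero and variance $\sigma^2>0$. The Wasserstein-1 distance from $(\sigma\sqrt n)^{-1}\sum_{i\le n}\xi_i$ to a standard normal variable is at most $\mathbb E|\xi_1|^3/(\sigma^3\sqrt n)$.

**Fact A.3 (Set splitting; Guruswami, 2004).** For some $\delta>0$, given a list of three-element sets, it is NP-hard to distinguish the following cases. Either some two-coloring of the elements leaves no set monochromatic, or every two-coloring leaves at least a $\delta$ fraction monochromatic.

## B Theoretical Proofs

### B.1 Proof of Thm. 3.2

**Lemma B.1.** *Let $A$ be a 0/1 matrix, let $b\ge0$, and let $v$ be a vertex of $\{v\ge0:Av=b\}$. Suppose $c_j\le b_i$ whenever $A_{ij}=1$. Then $\sum_{j:v_j>0}c_j\le\sum_ib_i$.*

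*Proof.* The columns indexed by the support of $v$ are linearly independent, so some choice of rows gives a nonsingular square submatrix. A nonzero term of its determinant gives an injection $j\mapsto i(j)$ from the support to the rows with $A_{i(j)j}=1$. Sum the inequalities $c_j\le b_{i(j)}$. □

*Proof of Thm. 3.2.*

**Neutral partitions.** If $S$ is independent of $X$ and of $Y$, then (1) gives $\Gamma(S)=I(S;X,Y)$. For a point of $\mathcal P_K$, it follows that

$$M_K-\Gamma(S)=\frac1K\sum_s\ \sum_{\omega:q_s(\omega)>0}q_s(\omega)\log\frac{c_K(\omega)}{q_s(\omega)}.\tag{6}$$

The constraints imply $q_s(\omega)\le c_K(\omega)$, so $G_K^{\rm neu}\le M_K$.

The polytope is bounded and contains $(p,\dots,p)$, so it has a vertex. The right-hand sides in (5) sum to $K+2(K-1)=3K-2$. Every constraint containing $q_s(\omega)$ has right-hand side at least $c_K(\omega)$. At a vertex, Jensen's inequality and Lem. B.1 therefore bound (6) by

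$$\log\Big(\frac1K\sum_{(s,\omega):q_s(\omega)>0}c_K(\omega)\Big)\le\log\Big(3-\frac2K\Big).$$

**Arbitrary partitions.** Fix a nonempty part $s$, and write $q=p(\cdot,\cdot|s)$ and $z_s=1/(Kp(s))$. On the support of $q$, set

$$U=\frac{p(x)}{q(x)},\qquad W=\frac{p(y)}{q(y)},\qquad T=U+W.$$

Then $\mathbb E_qT\le2$. Since $M_K+I(X;Y)=\mathbb E\log\frac{c_K(X,Y)}{p(X)p(Y)}$, we have

$$\Gamma(S)-M_K=\sum_sp(s)\Delta_s,\qquad\Delta_s=\mathbb E_q\log\Big(\frac{q(X,Y)}{c_K(X,Y)}\,UW\Big).$$

The number $q(x,y)$ is at most each of $q(x)$, $q(y)$ and $p(x,y)/p(s)$. Hence $q(x,y)/c_K(x,y)\le\max\{1/U,1/W,z_s\}$, and

$$\Delta_s\le\mathbb E_q\log\max\{W,U,z_sUW\}\le\mathbb E_q\log\max\{T,z_sT^2/4\}.$$

For any $\alpha>0$, apply $\log t\le\alpha t-1-\log\alpha$ at $t=T$ and at $t=T/2$. Both resulting bounds have slope $\alpha$ in $T$, which gives

$$\Delta_s\le2\alpha-1-\log\alpha+\max\Big\{0,\ \log\frac{z_s}{e\alpha}\Big\}.$$

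Choose $\alpha$ to be $z_s/e$ clipped to $[\frac12,1]$. Then $\Delta_s\le F(z_s)$, where

$$F(z)=\begin{cases}\log2,&z\le e/2,\\ 2z/e-\log z,&e/2\le z\le e,\\ \log z,&z\ge e.\end{cases}$$

The first case proves the last sentence of the theorem.

In all three cases $F(z)\le\log2+z/(2e)$. The middle piece is convex, and its endpoint values $\log2$ and $1$ satisfy the inequality. For the last piece, the line is the tangent to $\log z$ at $z=2e$. Finally $\sum_sp(s)z_s\le1$, because there are at most $K$ nonempty parts. Averaging over $s$ completes the proof. □

### B.2 Proof of Thm. 3.4

**Lemma B.2.** *Let $w>0$ on $\Omega$. Suppose the matrix $p/w$, taken to be zero off $\Omega$, has row and column sums at most 1. Then some partition satisfies $I(X;Y|S)\ge\mathbb E[-\log w(X,Y)]$.*

*Proof.* By Fact A.1, write $p/w=\sum_s\mu_s\mathbf 1_{N_s}$, where the $N_s\subseteq\Omega$ are matchings and $\mu$ is a probability vector. Define $p(\omega,s)=\mu_sw(\omega)\mathbf 1_{N_s}(\omega)$, whose $\omega$-marginal is $p$. With $Z_s=\sum_{\omega\in N_s}w(\omega)$, we have $\sum_s\mu_sZ_s=1$.

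Within each nonempty part, $X$ and $Y$ determine each other, and $p(\omega|s)=w(\omega)/Z_s$. Thus

$$I(X;Y|S)=H(X,Y|S)=\mathbb E[-\log w]+\sum_s\mu_sZ_s\log Z_s.$$

The last sum is nonnegative by convexity of $t\log t$. □

*Proof of Thm. 3.4.*

**Formula (4).** For any $r$, and any part with conditional law $q$,

$$\mathbb E_q\log\frac{q(X,Y)\,(r(X)+r(Y))}{q(X)q(Y)}\le\mathbb E_q\log\Big(\frac{r(X)}{q(X)}+\frac{r(Y)}{q(Y)}\Big)\le\log 1=0.$$

Averaging over parts gives "$\le$" in (4).

A minimizer $r$ exists by lower semicontinuity, and $w(x,y)=r(x)+r(y)$ is positive on $\Omega$. The derivative of the objective in the direction of the point mass at $u\in\mathcal X\sqcup\mathcal Y$ is

$$1-\sum_{\omega\ni u}p(\omega)/w(\omega).$$

This is nonnegative at the minimizer, so Lem. B.2 gives "$\ge$".

**Bounds on $G_\infty$.** Note that $M_\infty+I(X;Y)=\mathbb E[-\log\max\{p(X),p(Y)\}]$. The weight $w(x,y)=\max\{p(x),p(y)\}$ satisfies the hypothesis of Lem. B.2, so $G_\infty\ge M_\infty$. Taking $r(u)=p(u)/2$ in (4) gives $G_\infty\le M_\infty+\log2$.

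**Bounds on $G^{\rm neu}_\infty$.** The upper bound follows from Thm. 3.2 and $M_K\le M_\infty$.

For the lower bound, consider the polytope of distributions on $\Omega$ with the same marginals as $p$. Write $p=\sum_i\lambda_iq_i$ as a convex combination of its vertices. The right-hand sides of the marginal constraints sum to 2. Lem. B.1 and Jensen's inequality give $\mathbb E_{q_i}\log(c_\infty/q_i)\le\log2$, and so

$$\sum_i\lambda_i\,\mathrm{KL}(q_i\|p)=M_\infty-\sum_i\lambda_i\,\mathbb E_{q_i}\log\frac{c_\infty}{q_i}\ge M_\infty-\log2.$$

To equalize the sizes, take $\lfloor K\lambda_i\rfloor$ parts with law $q_i$. Give any remaining parts the normalization of $\sum_i(K\lambda_i-\lfloor K\lambda_i\rfloor)q_i$. This is a neutral partition with gain at least

$$\sum_i\frac{\lfloor K\lambda_i\rfloor}K\,\mathrm{KL}(q_i\|p).$$

Let $K\to\infty$. The same rounding applies to any finite $S$ that is independent of $X$ and of $Y$, which also proves $G_\infty^{\rm neu}=G_{\rm PPI}$. □

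### B.3 Proof of Thm. 3.5

**Construction.** For each edge put

$$\rho=\frac{c_K(\omega)}{p(\omega)}\in[1,K],\qquad\ell=\Big\lfloor\log_2\frac{\rho+1}2\Big\rfloor,\qquad k=2^\ell.$$

Then $t=k/\rho\in(\frac14,1]$. Give each level $\ell$ its own palette of $2^\ell$ colors. The total number of colors is at most $2^{\ell_{\max}+1}-1\le K$. Color the edges independently and uniformly from their palettes. Each outcome defines a hard partition $S$.

Fix $\omega=(x,y)$. Any other edge receives the color of $\omega$ with probability at most $1/k$. So the expected conditional probability of that color given $X=x$ is at most

$$p(y|x)+1/k\le1/\rho+1/k.$$

By Jensen's inequality, the average of $H(S|X)$ over colorings is at least $\mathbb E[-\log(1/\rho+1/k)]$. The same holds for $H(S|Y)$. Every coloring satisfies $H(S)\le H(\ell)+\mathbb E\log k$. By (1), some coloring therefore has

$$\Gamma(S)\ge M_K+\mathbb E\log\frac t{(1+t)^2}-H(\ell)\ge M_K-\log\frac{25}4-H(\ell).$$

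Comparison with a geometric distribution gives $H(\ell)\le1+\log(1+\mathbb E\ell)$, and $\mathbb E\ell\le M_K/\log2$. The first claim follows because $\log\frac{25}4+1-\log\log2<3.2$. The second follows from (3) and $M_K\le\log K$.

**Separation.** Let $J=\lfloor\log_2K\rfloor$. Draw $j$ uniformly from $\{1,\dots,J\}$, then $a,b$ independently and uniformly from $\mathbb Z_{2^j}$. Set $X=(j,a)$ and $Y=(j,b)$. Write $m=H(Y|X)=\mathbb E[j]\log2$.

Choose $S\in\mathbb Z_{2^J}$ uniformly among the residues congruent to $a+b$ modulo $2^j$. Then $S$ is independent of $Y$, and $(X,S)$ determines $Y$. By (1), $G_K\ge m$.

Now let $S$ be hard, with any finite number of parts. Order the parts so that their probabilities satisfy $\pi_1\ge\pi_2\ge\cdots$, padding with zeros. An input in block $j$ meets at most $2^j$ parts. Hence

$$\begin{aligned}\mathbb E\frac{\sqrt{\pi_S2^{-j}}}{p(S|X)}&\le\frac1J\sum_{j=1}^J2^{-j/2}\sum_{s\le2^j}\sqrt{\pi_s}\\&\le\frac{2+\sqrt2}J\sum_{s\le2^J}\sqrt{\frac{\pi_s}s}\ \le\ (2+\sqrt2)\sqrt{\frac{1+\log2}J}.\end{aligned}$$

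The second step sums a geometric series. The third uses Cauchy–Schwarz and $\sum_{s\le2^J}1/s\le1+J\log2$.

By Jensen's inequality, $H(S|X)-\frac12H(S)-\frac12m$ is at most the logarithm of this bound. The same holds with $Y$ in place of $X$. Adding the two inequalities and using (1),

$$\Gamma(S)-m\le\log\frac{(2+\sqrt2)^2(1+\log2)}J<3-\log J.\qquad\square$$

### B.4 Proof of Prop. 3.6

Let $X_n$ be the cell containing $X$ in the partition consisting of the dyadic cubes of side $2^{-n}$ in $[-n,n)^d$ and one outer cell. These partitions are nested and generate the Borel sets.

Martingale convergence gives $p(y|X_n)\to p(y|X)$ almost surely. Continuity of measure shows that the conditional mass of the cell of $x$, given $Y=y$, tends to $\Pr(X=x|Y=y)$. Bounded convergence then gives $M_K(X_n,Y)\to M_K(X,Y)$.

Any partition $S$ of $(X,Y)$ induces a partition of $(X_n,Y)$, with gain $\Gamma_n(S)=I(X_n;Y|S)-I(X_n;Y)$. Martingale convergence gives $\Gamma_n(S)\to\Gamma(S)$, so the upper bound follows from (3).

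Conversely, use a neutral partition of $(X_n,Y)$ from Thm. 3.2 as a partition of $(X,Y)$. It is still equal-sized and independent of $Y$. Since $I(X;Y|S)\ge I(X_n;Y|S)$,

$$\Gamma(S)\ge\Gamma_n(S)-\big(I(X;Y)-I(X_n;Y)\big).$$

The subtracted term tends to zero. □

### B.5 Proof of Prop. 4.1

**Trees.** Take the complete $D$-ary tree of depth $L$, with $D,L\ge2$. Give each edge between depths $i-1$ and $i$ probability $1/(LD^i)$. Let $X$ be its endpoint of even depth and $Y$ its endpoint of odd depth.

A vertex at depth $0<i<L$ has marginal probability $2/(LD^i)$. Half of this comes from its parent edge and half from its child edges. The root has probability $1/L$, and a leaf has the probability of its edge. So for $K\ge2$, the ratio $c_K/p$ equals 1 on the last layer and 2 on the others. Therefore

$$M_K=(1-1/L)\log2\qquad(2\le K\le\infty).$$

A distribution on the edges of a tree is determined by its marginals, as one sees by removing leaves successively. Every neutral partition thus has all its parts distributed as $p$, and $G_K^{\rm neu}=0$. Letting $L\to\infty$ proves item 1, with the equalities supplied by Thms. 3.2 and 3.4.

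Let $S\in\{1,\dots,D\}$ be the index of the lower endpoint of the edge among its siblings. This partition is hard and has equal parts. Given the root, $S$ has entropy $\log D$. Given a leaf, it has entropy zero. Given any other vertex, it is an equal mixture of a point mass and the uniform distribution, with entropy $\frac12\log D+\log2-o(1)$ as $D\to\infty$.

The marginal probabilities of those other vertices sum to $2(L-1)/L$ over the two sides. By (1),

$$\Gamma(S)=\frac{\log D}L+\frac{2(L-1)}L\Big(\frac12\log D+\log2-o(1)\Big)-\log D=2\Big(1-\frac1L\Big)\log2-o(1).$$

Letting $D\to\infty$ and then $L\to\infty$ proves item 2, with the upper bounds supplied by Thm. 3.4.

**Adding small parts.** Let $p^0$ be such a tree distribution, with its $D$-part partition $S^0$. Put $\Delta=\Gamma(S^0)-M_\infty(p^0)$, which can be made arbitrarily close to $\log2$. Fix $\tau\in(0,1)$ and $K>D$, and let $n=K-D+1$.

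Define $X=(X_0,A)$ and $Y=(Y_0,B)$, with $A$ uniform on $\mathbb Z_n$ and independent of $(X_0,Y_0)$, using two branches.

- With probability $1-\tau$, draw $(X_0,Y_0)\sim p^0$, set $B=A$, and set $S=S^0$.
- With probability $\tau$, draw $X_0,Y_0$ independently from the marginals of $p^0$. Draw $Z$ independently and uniformly from $\{1,\dots,n-1\}$, set $B=A+Z$, and set $S=D+Z$.

The branch is determined by $B-A$, so $S$ is a hard partition with $K$ parts. The marginals are $p(x)=p^0(x_0)/n$ and $p(y)=p^0(y_0)/n$. With superscript 0 denoting information under $p^0$,

$$I(X;Y|S)=\log n+(1-\tau)I^0(X_0;Y_0|S^0).$$

Bound $c_K$ by $\min\{p(x),p(y)\}$ on the first branch and by $Kp(x,y)$ on the second. This gives

$$M_K+I(X;Y)\le(1-\tau)\big(\log n+M_\infty(p^0)+I^0(X_0;Y_0)\big)+\tau\log\frac{K\tau n}{n-1}.$$

Subtracting,

$$\Gamma(S)-M_K\ge(1-\tau)\Delta+\tau\log\frac{K-D}{\tau K}.$$

Take $\tau=\frac1{2e}$, let $K\to\infty$, and then let $\Delta\to\log2$. The right-hand side tends to $\log2+\frac1{2e}$. Together with (3), this proves item 3. □

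### B.6 Proof of Cor. 4.2

Let $\xi_i=\log(p(X_i)/p(Y_i))$. These variables are i.i.d. and bounded, with mean $H(Y)-H(X)=0$. The identity $\min\{a,b\}=\frac12(a+b-|a-b|)$ gives

$$M_\infty(X^n,Y^n)=nH(Y|X)-\tfrac12\,\mathbb E\Big|\sum_{i\le n}\xi_i\Big|.$$

By Fact A.2, the last expectation is $\sigma\sqrt{2n/\pi}+O(1)$. This is also true, trivially, when $\sigma=0$. Apply Thm. 3.4. □

### B.7 Proof of Thm. 4.3

**Reduction.** Take an instance of Fact A.3 with $m$ triples, in which element $v$ occurs $d_v\ge1$ times. Form two copies of the element–triple incidence graph, with edges of weight 1. Join each node to its twin by a *rung*, of weight $d_v$ for an element $v$ and weight 1 for a triple. The total weight is $10m$.

This graph is bipartite. Let $\mathcal X$ consist of the elements of the first copy and the triples of the second, and let $\mathcal Y$ consist of the remaining nodes. Give an edge of weight $w_\omega$ probability $w_\omega/(10m)$. We label the two parts $\pm1$. By (1), $G_2\le\log2$.

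**Completeness.** Suppose a coloring $\chi$ with values $\pm1$ leaves no triple monochromatic. In both copies, assign $\chi_v$ to the incidence edges at $v$. Assign $-\chi_v$ to the rung at $v$, and $-\sum_{v\in t}\chi_v\in\{\pm1\}$ to the rung at a triple $t$. The signed weights sum to zero at every node. The partition is therefore hard and neutral, and its gain is $\log2$.

**Soundness.** Suppose $\Gamma(S)>\log2-\varepsilon$. Since $\Gamma(S)=H(S|X)-I(S;Y)-H(S|X,Y)$, and symmetrically in $X$ and $Y$,

$$H(S|X)\ge\log2-\varepsilon,\qquad H(S|Y)\ge\log2-\varepsilon,\qquad H(S|X,Y)\le\varepsilon.$$

Let $\theta_\omega=\mathbb E[S|\omega]$, and let $b_u=|\sum_{\omega\ni u}w_\omega\theta_\omega|$ for each node $u$. The entropy of a random sign with mean $\theta$ lies between $(1-|\theta|)\log2$ and $\log2-\theta^2/2$. With Cauchy–Schwarz on each side of the graph, this yields

$$\sum_\omega w_\omega(1-|\theta_\omega|)\le\frac{10m\varepsilon}{\log2},\qquad\sum_ub_u\le20m\sqrt{2\varepsilon}.\tag{7}$$

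Let $\theta_v$ be the value on the rung at $v$, and choose $\chi_v\in\{\pm1\}$ with $\chi_v\theta_v=-|\theta_v|$. In the first copy, the definition of $b_v$ gives

$$\sum_{t\ni v}(1-\chi_v\theta_{vt})\le b_v+d_v(1-|\theta_v|).$$

If a triple $t$ is monochromatic under $\chi$, then, since its rung has weight 1,

$$b_t\ge2-\sum_{v\in t}(1-\chi_v\theta_{vt}).$$

All the terms $1-\chi_v\theta_{vt}$ are nonnegative. Summing and applying (7), the number $N$ of monochromatic triples satisfies

$$2N\le20m\sqrt{2\varepsilon}+\frac{10m\varepsilon}{\log2}.$$

For a sufficiently small absolute constant $\varepsilon$, this gives $N<\delta m$. So in the second case of Fact A.3, we must have $G_2\le\log2-\varepsilon$. □

## C Limitations and Future Explorations

The errors in our bounds are additive. They are informative when $M_K$ is large, and they say little for small budgets such as the default $K=4$ of SHE. For $3\le K<\infty$, we place the best constant in the lower bound on $G_K^{\rm neu}$ between $\log2$ and $\log(3-2/K)$, but we do not determine it.

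Our results concern the Shannon criterion that defines the optimal data partition. A trained network searches a restricted family of predictors, and that restriction may favor meaningful subpopulations. Identifying the restrictions under which it provably does so is left to future work.
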